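\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{proposition}{Proposition}
\newcommand{\Pk}{\mathbb{P}_k}

\title{A Short Proof of Double Robustness and Asymptotic Normality under Partial Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under partial interference, a person's outcome may respond to every treatment given in that person's group. Liu et al.\ (2018) introduced three estimators of treatment effects for observational studies of this kind. They showed that each is asymptotically normal about the true effect, with a sandwich variance, when at least one of two working models is correct. This paper proves the three results together in two short steps. A product identity for a single group centers the estimating function. One inequality then yields consistency, the rate of convergence and the normal limit at once. No identification formula, Taylor theorem, uniform law of large numbers or general theorem on estimating equations is needed. An example shows that, if group sizes vary, two of the estimators must weight each group by the reciprocal of its size.
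\end{abstract}

\section{Introduction}

Vaccinating one person can protect another, so the outcome of an individual need not be determined by that individual's own treatment. When such effects stay within known groups, interference is said to be partial \citep{sobel}. For this setting, \citet{hh} studied direct and spillover effects in randomized experiments, and \citet{tv} gave inverse probability weighted (IPW) estimators for observational data. \citet{liu} combined a propensity score model with an outcome model in three ways. Their main result, Propositions 1--3 of that paper, is that the three estimators are doubly robust (DR): one correct model suffices for asymptotic normality about the true effect. Their proof computes expectations estimator by estimator and model by model, and refers to general estimating equation theory for the limit.

Later work on partial interference has addressed efficiency, other estimands and nonparametric working models \citep{qu,park,lee}. The shortest existing route to the original result that I know of combines three general tools. The effect is identified as a linear functional of the observed regression, which gives a mixed bias formula \citep{rsr21,cns}. The regression-type estimators are rewritten as augmented IPW estimators \citep{robins07,rsr25}. Finally, consistency is established and a limit theorem for estimating equations is applied \citep[Theorem 5.21 or 5.41]{vdv}. \citet{shook} also appeal to such a theorem for three DR estimators without interference.

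The proof given here bypasses the identification, the rewriting and the separate consistency argument, and obtains the limit directly. It compares the contribution of a group with that group's own potential outcomes, and it linearizes the estimating function at one point only. Its only probabilistic tools are dominated convergence, Markov's inequality, Slutsky's lemma, and the ordinary law of large numbers and central limit theorem.

The individual devices are not new. For one binary treatment, the product identity appears in \citet{ld} and \citet{br}. The use of a normal equation to cancel the weighted residual is due to \citet{srr} and \citet{robins07}, and is also found in \citet{liu}. The bound on the remainder by dominated convergence follows \citet[Lemma 4.3 and Section 7]{nm}. Deterministic inequalities for roots of estimating equations are developed by \citet{yj} and \citet{kuch}. The contribution is to show that these devices alone prove all three results, in about a page.

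Section \ref{sec:notation} describes the setting and Section \ref{sec:blocks} the two building blocks of the estimators. Section \ref{sec:dr} defines the estimators and states the result. Section \ref{sec:size} concerns unequal group sizes, and Section \ref{sec:disc} compares the argument with earlier ones. Proofs are in the Appendix.

\section{Notation, Assumptions and Estimands}\label{sec:notation}

The data are $k$ independent copies of $O=(X,A,Y)$, one per group. Here $X$ contains the covariates and the group size $N$, the vector $A\in\{0,1\}^N$ lists the treatments, and $Y=(Y_1,\ldots,Y_N)$ lists the outcomes. The group index is suppressed, and $\Pk$ denotes the average over the $k$ groups. Norms are Euclidean for vectors and operator norms for matrices.

For $s\in\{0,1\}^N$, let $Y_j(s)$ be the outcome that individual $j$ would have if the group received $s$. The causal assumptions are those of \citet{liu}:
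\begin{itemize}
\item causal consistency, $Y_j=Y_j(A)$;
\item exchangeability, $Y(s)$ is independent of $A$ given $X$, for each $s$;
\item positivity, $\Pr(A=s\mid X)>0$ for each $s$.
\end{itemize}
Dependence and interference within a group are unrestricted.

Fix a policy that treats individuals independently with probability $\alpha$. Put
\[
\pi(s_{-j};\alpha)=\prod_{l\ne j}\alpha^{s_l}(1-\alpha)^{1-s_l},\qquad
q_{aj}(s)=N^{-1}1(s_j=a)\,\pi(s_{-j};\alpha),
\]
and, for $a=0,1$,
\[
T_a=\sum_{j,s}q_{aj}(s)Y_j(s),\qquad \mu_{a\alpha}=E(T_a).
\]
Thus $T_a$ is the group's average potential outcome when an individual receives $a$ and the others follow the policy. So that the means are defined, $E|T_a|$ and $E\{|Y_j(s)|\mid X\}$ are taken to be finite. \citet{liu} write $\mu_{a\alpha}$ for a generic individual $j$, and the two definitions agree when that mean is the same for all $j$. The direct effect is $\overline{DE}(\alpha)=\mu_{1\alpha}-\mu_{0\alpha}$.

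\section{IPW and Regression Estimators}\label{sec:blocks}

Let $f(s\mid X;\gamma)>0$ and $m_j(s,X;\beta)$ be finite-dimensional working models. The propensity model is \emph{correct} if $f(s\mid X;\gamma_0)=\Pr(A=s\mid X)$ for some $\gamma_0$ and all $s$. The outcome model is \emph{correct} if $m_j(s,X;\beta_0)=E\{Y_j(s)\mid X\}$ for some $\beta_0$ and all $j,s$. Neither model has to be linear.

The estimator $\hat\gamma$ solves $\Pk G_\gamma(\gamma)=0$, where $G_\gamma$ is the score or any other estimating function with mean zero at $\gamma_0$ under a correct model. Write $\eta=(\beta,\gamma)$. Modeled outcomes are denoted by $m_j(s;\eta)$, because in Section \ref{sec:cov} they also depend on $\gamma$. Each estimator $\hat\beta$ below solves $\Pk G_\beta(\beta,\hat\gamma)=0$, where
\begin{equation}\label{eq:Gbeta}
G_\beta(\eta)=\sum_j h_j(A,X;\eta)\{Y_j-m_j(A;\eta)\}
\end{equation}
for some vector-valued functions $h_j$.

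With the weight $\omega_j(s;\gamma)=\pi(s_{-j};\alpha)/f(s\mid X;\gamma)$, define
\begin{align*}
M_a(\eta)&=\sum_{j,s}q_{aj}(s)\,m_j(s;\eta),\\
R_a(\eta)&=N^{-1}\sum_j1(A_j=a)\,\omega_j(A;\gamma)\{Y_j-m_j(A;\eta)\}.
\end{align*}
Then $\Pk M_a(\hat\eta)$ is the regression estimator of $\mu_{a\alpha}$, and $\Pk R_a(\hat\eta)$ is the IPW estimator applied to the residuals.

\section{Doubly Robust Estimators}\label{sec:dr}

\subsection{Residual bias correction}\label{sec:bc}

The first estimator is $\hat\mu_a=\Pk\{M_a(\hat\eta)+R_a(\hat\eta)\}$. The outcome model is fit by least squares, which is \eqref{eq:Gbeta} with $h_j$ the gradient of $m_j$ in $\beta$. Any other choice of $h_j$ is allowed as well.

\subsection{Inverse-propensity weighted coefficients}\label{sec:wls}

The second estimator extends the weighted regression of \citet{ks}. Let $L_j=L_j(A,X)$ be the row vector of regressors, with first entry 1. The outcome model has separate coefficients for individuals with $A_j=0$ and $A_j=1$, and $G_\beta$ consists of the two blocks
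\begin{equation}\label{eq:wls}
N^{-1}\sum_j1(A_j=a)\,\omega_j(A;\gamma)\,L_j^T\{Y_j-m_j(A;\eta)\},\qquad a=0,1.
\end{equation}
The estimator is $\hat\mu_a=\Pk M_a(\hat\eta)$. The first entry of block $a$ is $R_a$.

\subsection{Propensity based covariates}\label{sec:cov}

The third estimator adds $\omega_j(s;\gamma)$ as a regressor in each of the two regressions. The two new coefficients are included in $\beta$, and setting them to zero returns the original model. Now $G_\beta$ consists of
\begin{equation}\label{eq:cov}
N^{-1}\sum_j1(A_j=a)\,\{L_j,\ \omega_j(A;\gamma)\}^T\{Y_j-m_j(A;\eta)\},\qquad a=0,1,
\end{equation}
and again $\hat\mu_a=\Pk M_a(\hat\eta)$. The last entry of block $a$ is $R_a$.

\citet{liu} write \eqref{eq:wls} and \eqref{eq:cov} without the factor $N^{-1}$. Their regressor $L_j=(1,A_{-j},X)$ has a fixed length only when $N$ is constant. In that case the factor multiplies some equations by a constant, which changes neither the estimator nor the sandwich variance. Section \ref{sec:size} shows that the factor is needed when $N$ varies.

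\subsection{Large sample distribution}

Let $\theta=(\mu_0,\mu_1,\eta)$, regarded as a column vector. Each of the three estimators solves $\Pk G(\hat\theta)=0$, where
\[
G(\theta)=\begin{pmatrix}
M_0(\eta)+cR_0(\eta)-\mu_0\\
M_1(\eta)+cR_1(\eta)-\mu_1\\
G_\beta(\eta)\\
G_\gamma(\gamma)
\end{pmatrix}
\]
and
\begin{equation}\label{eq:c}
\text{either } c=1,\quad\text{or } c=0 \text{ and } R_0,R_1 \text{ are entries of } G_\beta.
\end{equation}
The estimated direct effect is $\widehat{DE}(\alpha)=\hat\mu_1-\hat\mu_0$.

\citet{liu} leave the regularity conditions to the literature on estimating equations. The following suffice.
\begin{enumerate}
\item[(C1)] The functions $\gamma\mapsto E\{G_\gamma(\gamma)\}$ and $\beta\mapsto E\{G_\beta(\beta,\gamma^*)\}$ are well defined and have unique zeros $\gamma^*$ and $\beta^*$. Write $\eta^*=(\beta^*,\gamma^*)$ and $\theta^*=(\mu_{0\alpha},\mu_{1\alpha},\eta^*)$.
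\item[(C2)] Almost surely, $G$ is continuous in $\eta$ on a fixed ball about $\eta^*$ and differentiable at $\eta^*$. On that ball, $\|G(\mu_0,\mu_1,\eta)-G(\mu_0,\mu_1,\eta^*)\|\le K\|\eta-\eta^*\|$ for some $K=K(O)$ with $E(K)<\infty$.
\item[(C3)] With $\dot G=\partial G(\theta^*)/\partial\theta^T$, the matrix $U=-E(\dot G)$ is nonsingular and $V=E\{G(\theta^*)G(\theta^*)^T\}$ is finite.
\item[(C4)] The estimator $\hat\eta$ solves its equations with probability tending to one, and $\hat\eta\to\eta^*$ in probability.
\end{enumerate}

These conditions do not narrow the original result. Conditions (C2)--(C4) follow from the hypotheses of Theorem 5.41 of \citet{vdv}. They also follow from those of his Theorem 5.21, provided that the derivative defining $U$ exists. Uniqueness in (C1) serves only to show that the limiting parameter of a correct model is the true one. If that is taken as given, as it is by \citet{liu}, then $\eta^*$ may be any zero with this property. Consistency of $\hat\mu_0$ and $\hat\mu_1$ is not assumed.

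The next statement comprises Propositions 1--3 of \citet{liu}.

\begin{proposition}\label{prop:main}
Assume (C1)--(C4), and let at least one of the two working models be correct. Then, for each of the three estimators,
\[
k^{1/2}\{\widehat{DE}(\alpha)-\overline{DE}(\alpha)\}\ \longrightarrow\ N(0,\ \tau U^{-1}VU^{-T}\tau^T)
\]
in distribution as $k\to\infty$, where $\tau=(1,-1,0,\ldots,0)$.
\end{proposition}

Two complements follow from the same argument. Neither is used in proving Proposition \ref{prop:main}. The first shows that (C4) only governs the choice among several roots, and the second justifies Wald intervals.

\begin{proposition}\label{prop:extra}
Assume (C1)--(C3), and let at least one of the two working models be correct.
\begin{enumerate}
\item[(a)] With probability tending to one, $\Pk G$ has a zero within $k^{-1/4}$ of $\theta^*$. Hence (C4) holds whenever the equations for $\hat\eta$ have at most one solution with probability tending to one.
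\item[(b)] Suppose also that (C4) holds, and that on the ball in (C2) the function $G$ is continuously differentiable, with derivative bounded by a square integrable function of $O$. Then $-\Pk\,\partial G(\hat\theta)/\partial\theta^T\to U$ and $\Pk G(\hat\theta)G(\hat\theta)^T\to V$ in probability.
\end{enumerate}
\end{proposition}

\section{Unequal Group Sizes}\label{sec:size}

Proposition \ref{prop:main} allows $N$ to be random and unbounded. The following example shows that it can fail for random $N$ if the factor $N^{-1}$ is dropped from \eqref{eq:wls} or \eqref{eq:cov}.

Let $N$ be 1 or 2 with equal probability, with no other covariates. Let treatments be independent Bernoulli$(1/3)$, and take $\alpha=1/2$ and $Y_j(s)=s_j1(N=1)$. Then $\overline{DE}(\alpha)=1/2$. Fit the correct propensity model of independent Bernoulli$(\gamma)$ treatments, and a linear outcome model with $L_j=1$. Untreated individuals have outcome zero, so their fitted values are zero. Treated individuals, pooled over groups, are of three types in the limit:
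\begin{center}
\begin{tabular}{lccc}
\hline
 & Alone & Partner untreated & Partner treated\\
\hline
Proportion & $1/3$ & $4/9$ & $2/9$\\
Weight $\omega_j$ & $3$ & $9/4$ & $9/2$\\
Outcome $Y_j$ & $1$ & $0$ & $0$\\
\hline
\end{tabular}
\end{center}

Suppose the factor $N^{-1}$ is dropped. The three types carry equal total weight, so the weighted regression has limiting intercept $1/3$. Moreover, the mean of $\omega_j$ is 3, and $Y_j$ is nonzero only when $\omega_j=3$. Hence the regression of $Y_j$ on $(1,\omega_j)$ has limiting slope 0 and intercept $1/3$. Both estimators of the direct effect therefore tend to $1/3$, whereas the estimator of Section \ref{sec:bc} tends to $1/2$. No redefinition of the estimand can make all three consistent.

\section{Discussion}\label{sec:disc}

The proof is shorter than earlier ones in three places.

First, a group's contribution is compared with $T_a$ before any expectation is taken. The difference is a sum of products of conditionally independent factors, and each working model centers one of the factors. There is no need to derive the IPW or regression representation of $\mu_{a\alpha}$, to verify a Riesz representation, or to make a different bias calculation for each model.

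Second, the three estimators enter through \eqref{eq:c}, which is used once, at $\eta^*$. No estimator is rewritten as another. Each keeps its own estimating function, so the variance appears directly in the form stated by \citet{liu}.

Third, the limit is proved and not quoted. Theorem 5.21 of \citet{vdv} rests on a Donsker theorem, and Theorem 5.41 on a second-order Taylor expansion. Both require consistency of all of $\hat\theta$ in advance, which here is part of what has to be shown. Because $\mu_0$ and $\mu_1$ enter $G$ linearly, inequality \eqref{eq:key} holds for all of their values. It therefore gives consistency together with the limit law.

The proof treats the two means separately and does not use the Bernoulli form of $q_{aj}$. It applies equally to the indirect, total and overall effects: use the two policies being compared, with $N^{-1}\prod_l\alpha^{s_l}(1-\alpha)^{1-s_l}$ in place of $q_{aj}(s)$ for an overall mean. For the regression-type estimators, each mean has its own regression, built from its own weight. As in \citet{liu}, the working models are parametric. Data-adaptive fits call for other arguments, such as those of \citet{park} and \citet{lee}.

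\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:main}}

\emph{Step 1: $G(\theta^*)$ has mean zero.}
If the propensity model is correct, then $\gamma^*=\gamma_0$ by (C1). If the outcome model is correct, take $\beta_0$ to give any added regressor the coefficient zero. Exchangeability and causal consistency give $m_j(A;\beta_0,\gamma^*)=E(Y_j\mid A,X)$, so \eqref{eq:Gbeta} has mean zero at $(\beta_0,\gamma^*)$, and $\beta^*=\beta_0$ by (C1).

Since $Y_j=Y_j(A)$,
\begin{equation}\label{eq:product}
M_a(\eta^*)+R_a(\eta^*)-T_a=\sum_{j,s}q_{aj}(s)\left\{\frac{1(A=s)}{f(s\mid X;\gamma^*)}-1\right\}\bigl\{Y_j(s)-m_j(s;\eta^*)\bigr\}.
\end{equation}
Indeed, the fraction contributes $R_a$ and the $-1$ contributes $M_a-T_a$. Given $X$, the sum is finite, $q_{aj}(s)$ is constant, and the two factors in braces are independent by exchangeability. The first has conditional mean zero if the propensity model is correct, and the second if the outcome model is correct. The left side is integrable by (C3), \eqref{eq:c} and $E|T_a|<\infty$. Hence $E\{M_a(\eta^*)+R_a(\eta^*)\}=\mu_{a\alpha}$.

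By (C1), $G_\beta(\eta^*)$ and $G_\gamma(\gamma^*)$ have mean zero. When $c=0$, this includes $E\{R_a(\eta^*)\}=0$ by \eqref{eq:c}. Thus $E\{G(\theta^*)\}=0$ for all three estimators. By the central limit theorem, $Z_k=U^{-1}\Pk G(\theta^*)$ satisfies
\begin{equation}\label{eq:clt}
k^{1/2}Z_k\longrightarrow N(0,U^{-1}VU^{-T})\quad\text{in distribution}.
\end{equation}

\medskip\noindent
\emph{Step 2: $\hat\theta-\theta^*=Z_k+o_p(k^{-1/2})$.}
Because $\mu_0$ and $\mu_1$ enter $G$ only by subtraction, the remainder
\[
e(\eta)=G(\theta)-G(\theta^*)-\dot G\cdot(\theta-\theta^*)
\]
does not depend on them. For small $\delta>0$, let
\[
r(\delta)=\sup_{0<\|\eta-\eta^*\|\le\delta}\frac{\|e(\eta)\|}{\|\eta-\eta^*\|}.
\]
By (C2), $r(\delta)$ is measurable, is at most $2K$, and tends to zero almost surely as $\delta\to0$. Dominated convergence gives $E\{r(\delta)\}\to0$. So, for any positive constants $\delta_k\to0$, the law of large numbers and Markov's inequality give
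\[
\epsilon_k=\|U^{-1}\|\bigl\{\|\Pk\dot G+U\|+\Pk r(\delta_k)\bigr\}=o_p(1).
\]
Averaging the definition of $e$ over groups and multiplying by $U^{-1}$ yields
\[
\theta-\theta^*-Z_k+U^{-1}\Pk G(\theta)=U^{-1}\bigl\{(\Pk\dot G+U)(\theta-\theta^*)+\Pk e(\eta)\bigr\}.
\]
Therefore, for all $\theta$ with $\|\eta-\eta^*\|\le\delta_k$,
\begin{equation}\label{eq:key}
\|\theta-\theta^*-Z_k+U^{-1}\Pk G(\theta)\|\le\epsilon_k\|\theta-\theta^*\|.
\end{equation}

By (C4), $\delta_k$ can be chosen to decrease so slowly that $\Pr(\|\hat\eta-\eta^*\|\le\delta_k)\to1$. Then, with probability tending to one, \eqref{eq:key} applies at $\hat\theta$, $\Pk G(\hat\theta)=0$, and $\epsilon_k\le1/2$. On this event,
\[
\|\hat\theta-\theta^*-Z_k\|\le\tfrac12\|\hat\theta-\theta^*-Z_k\|+\epsilon_k\|Z_k\|,
\]
so $\|\hat\theta-\theta^*-Z_k\|\le2\epsilon_k\|Z_k\|$, which is $o_p(k^{-1/2})$ by \eqref{eq:clt}. Since $\widehat{DE}(\alpha)-\overline{DE}(\alpha)=-\tau(\hat\theta-\theta^*)$, the result follows from \eqref{eq:clt} and Slutsky's lemma. \hfill$\square$

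\subsection*{Proof of Proposition \ref{prop:extra}}

(a) This use of a fixed point goes back to \citet{as}. Neither \eqref{eq:clt} nor \eqref{eq:key} used (C4). Take $\delta_k=k^{-1/4}$. With probability tending to one, $\|Z_k\|\le\delta_k/2$ and $\epsilon_k\le1/2$. By \eqref{eq:key}, the continuous map $\theta\mapsto\theta+U^{-1}\Pk G(\theta)$ then sends the closed ball of radius $\delta_k$ about $\theta^*$ into itself. By Brouwer's theorem, a continuous map of a closed Euclidean ball into itself has a fixed point. That point is a zero of $\Pk G$.

(b) Let $H(\theta)$ be $\partial G(\theta)/\partial\theta^T$ or $G(\theta)G(\theta)^T$, and put $\rho(\delta)=\sup_{\|\theta-\theta^*\|\le\delta}\|H(\theta)-H(\theta^*)\|$. By the added hypothesis and (C3), $\rho(\delta)$ is integrable for small $\delta$ and decreases to zero with $\delta$. Hence $E\{\rho(\delta)\}\to0$. Step 2 shows that $\hat\theta\to\theta^*$ in probability, so there are constants $\delta_k\to0$ with $\Pr(\|\hat\theta-\theta^*\|\le\delta_k)\to1$. On that event, $\|\Pk H(\hat\theta)-\Pk H(\theta^*)\|\le\Pk\rho(\delta_k)$, which is $o_p(1)$ by Markov's inequality. The law of large numbers for $\Pk H(\theta^*)$ completes the proof. \hfill$\square$

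\end{document}
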